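\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous termination of ratio consensus in switching topologies with nearly optimal detection delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum-Minimum protocol of Saraswat, Khatana, Patel and Salapaka stops ratio consensus on a switching digraph at all nodes at once. Its detection delay is proportional to a known upper bound $N$ on the number $n$ of nodes, however fast the network mixes. We determine, up to logarithmic factors, how far this delay can be reduced if a small probability of failure is accepted. The nodes are anonymous and synchronous and know $N$ and their out-degrees. The graphs are strongly connected and switch independently of the nodes' coin flips. We give a rule with a constant number of extra fields per message that, with probability at least $1-\eps-\delta$, stops all nodes simultaneously with accurate outputs within
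\[
O\big(\min\{N,\ n\log(N/\eps),\ \delta^{-1}H\log\log 4H\}\big)
\]
steps after the tolerance is reached. Here $H$ is the time the network needs to mix to accuracy $\mathrm{poly}(\eps/N)$, and it is unknown to the nodes. Conversely, every broadcast protocol that fails with probability at most $\delta\le 1/12$ on all strongly connected sequences has worst-case delay $\Omega(\min\{n,H/\delta\})$, even with identifiers and unbounded messages. On every sequence of regular expanders of constant degree, the optimal stopping time is $\Theta(\delta^{-1}\log n)$ when $n^{-1/5}\le\delta\le1/12$ and both $N$ and the ratio of input range to tolerance are polynomial in $n$.
\end{abstract}

\noindent\textbf{Keywords:} distributed consensus, switching topology, simultaneous termination, randomized algorithms.

\section{Introduction}

Agents that average their measurements usually do so in order to act on the result. In formation control or cooperative sensing, they must learn that their estimates are accurate, and they must leave the averaging phase together. Push-sum \cite{KDG}, also called ratio consensus \cite{DH}, computes the average over directed links and tolerates switching topologies \cite{NO}. It converges only asymptotically, so it needs a stopping rule.

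On a fixed graph, the nodes can extrapolate the limit from finitely many iterates \cite{SH}. They can also flood the largest and smallest estimate in epochs whose length is a known bound on the diameter \cite{YS,CDH}. Saraswat, Khatana, Patel and Salapaka \cite{SKPS} showed that such epochs are too short when the graph switches. They used epochs of $N-1$ steps, where $N$ is a known bound on the number $n$ of nodes. Their main theorem says that all nodes then stop at the same finite iteration, provided every graph is strongly connected. The \emph{detection delay}, from the instant the tolerance is reached to the instant the nodes stop, is between $N-1$ and $2(N-1)$. It is just as long on a network that converges in $O(\log n)$ steps.

The theory of dynamic networks offers other terminating algorithms. With identifiers, any function can be computed in $O(n)$ steps with long messages and in $O(n^2)$ steps with short ones \cite{KLO}. For anonymous directed networks with leaders, Di Luna and Viglietta \cite{DLV} recently obtained simultaneous termination in at most $2n-1$ steps with long messages. For anonymous undirected networks with leaders, there are algorithms with short messages and polynomial running time \cite{KM,Ber}. The randomized algorithm of \cite{CBLM} decides on an approximate average in time linear in $n$.

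Two obstacles stand in the way of a sublinear delay. First, Kuhn, Moses and Oshman \cite{KMO} proved that, in their deterministic model, simultaneous consensus takes $n-1$ steps in every execution. Second, if the flooding time is small but unknown, even confirming that a flood has finished can take $n^{\Omega(1)}$ steps with short messages \cite{YZJ,JYZ}. Non-simultaneous early decisions are known with long messages \cite{KMO}, and sublinear algorithms are known when a spanning subgraph stays fixed for long periods \cite{JY}. We know of no earlier rule that stops all nodes simultaneously in $o(n)$ steps under arbitrary switching without a promised bound on the flooding time.

This article gives such a rule. It avoids the first obstacle by accepting a probability $\delta$ that the nodes do not stop together. It avoids the second by measuring the delay against the mixing time $H$ of the ratio iteration.

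\subsubsection*{Statement of contribution:}
\begin{enumerate}
\item We give a randomized stopping rule for anonymous nodes that know $N$ and their out-degrees, on graphs that switch independently of the coin flips (Theorem~\ref{thm:main}). Suppose every graph is strongly connected. With probability at least $1-\eps-\delta$, all nodes stop at the same instant with accurate outputs, no later than under the rule of \cite{SKPS}, and the delay is
\[
O\big(\min\{N,\ n\log(N/\eps),\ \delta^{-1}H\log\log 4H\}\big).
\]
The risk of a wrong output is only $\eps$. The theorem also covers graphs that are jointly connected over periods of known length.

\item We prove lower bounds for all broadcast protocols that fail with probability at most $\delta\le1/12$ on every strongly connected sequence (Theorem~\ref{thm:lower}). The worst-case delay is $\Omega(\min\{n,H/\delta\})$, so a positive failure probability is necessary for a sublinear delay. A second bound holds on \emph{every} sequence of bounded degree. It shows that our rule is optimal up to a constant factor on each sequence of regular constant-degree expanders, in the parameter range of Corollary~\ref{cor:expander}.

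\item A variant needs a connectivity guarantee only at the start (Corollary~\ref{cor:once}). Its outputs are accurate with probability $1-\eps$ however the graph is disconnected later. It keeps the delay bound in terms of $H$ over a preset horizon, which enters only through its logarithm.
\end{enumerate}

Several ingredients come from earlier work. The flooding of extreme values is from \cite{YS,SKPS}. Nested acknowledgements with a random threshold, and the chain argument that bounds their error from below, are due to Varghese and Lynch \cite{VL}. Our threshold distribution obeys a recursion familiar from private partition selection \cite{DVGM}. Growing timeouts are standard \cite{DLS}, as is size estimation by flooding random samples \cite{KLO,MAS}. Random vectors with zero sum are used as masks in private averaging \cite{GKC}. What we add is an arithmetic test that certifies a flood under directed switching, a way to control the risk over all epoch lengths at once, and lower bounds that hold although nodes know their out-degrees before they send.

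Section~\ref{sec:def} fixes notation and Section~\ref{sec:avg} describes the model. Section~\ref{sec:term} develops the stopping rule, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:def}

We write $\log$ for the logarithm to base $2$ and $\one$ for the all-ones vector.

\begin{definition}[Switching topology]
The node set $\V$ has $n\ge2$ elements. Step $k$ leads from instant $k$ to instant $k+1$ and uses a digraph $\G(k)=(\V,\E(k))$ with a loop at every node. An edge from $j$ to $i$ is written $(i,j)$ or $j\to i$. The in- and out-neighborhoods $N^-(i,k)$ and $N^+(i,k)$ contain $i$, and degrees count the loop.
\end{definition}

\begin{definition}[Time-path and cone]
A time-path from $j$ at instant $s$ to $i$ at instant $t$ is a sequence $j=v_s,\dots,v_t=i$ with $(v_{k+1},v_k)\in\E(k)$ for $s\le k<t$. The cone $C_i(s,t)$ is the set of all $j$ for which such a path exists.
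\end{definition}

\begin{definition}[Flooding]
To flood a maximum, each node repeatedly replaces its value by the largest value in its in-neighborhood. If flooding starts at $s$, then at $t$ node $i$ holds the maximum of the starting values over $C_i(s,t)$. Minima and flags are flooded in the same way.
\end{definition}

\section{Average Consensus in switching topology}\label{sec:avg}

The nodes are anonymous and synchronous, and all start at instant $0$. Node $i$ has an input $x_i(0)$, and $\mu$ is the average of the inputs. Ratio consensus is the iteration
\begin{equation}\label{eq:ratio}
x(k+1)=P(k)x(k),\qquad y(k+1)=P(k)y(k),\qquad y(0)=\one,\qquad r_i(k)=\frac{x_i(k)}{y_i(k)}.
\end{equation}

\begin{assump}\label{as:conn}
The nodes know integers $N\ge n$ and $B\ge1$ such that the union of any $B$ consecutive graphs is strongly connected.
\end{assump}

\begin{assump}\label{as:weights}
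Each $P(k)$ is column stochastic, with $p_{ij}(k)>0$ exactly when $(i,j)\in\E(k)$. Each node knows its current out-degree.
\end{assump}

\begin{assump}\label{as:obl}
The nodes have independent private coins. The graphs and weights do not depend on these coins.
\end{assump}

The termination theorem of \cite{SKPS} concerns $B=1$. The \emph{uniform weights} $p_{ij}(k)=1/|N^+(j,k)|$ require only one broadcast per node and step. Assumption~\ref{as:obl} allows the topology to depend on the inputs and on the states in \eqref{eq:ratio}, since these do not involve the coins.

Let $M(k)=\max_i r_i(k)$ and $m(k)=\min_i r_i(k)$. For a tolerance $\rho>0$, let
\[
T_\rho=\min\{k: M(k)-m(k)<\rho\}.
\]
Under Assumptions~\ref{as:conn} and~\ref{as:weights}, $T_\rho$ is finite if the positive weights are bounded away from zero (see, e.g., \cite{NO}). The following facts are essentially those of \cite{SKPS}.

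\begin{lemma}\label{lem:basic}
\emph{(i)} $M$ is nonincreasing, $m$ is nondecreasing, and $m(k)\le\mu\le M(k)$. Hence $|r_i(k)-\mu|<\rho$ for $k\ge T_\rho$.
\emph{(ii)} Under Assumption~\ref{as:conn}, $|C_i(s,s+gB)|\ge\min\{n,g+1\}$ for every integer $g\ge0$.
\end{lemma}

\begin{proof}
Both $r_i(k+1)$ and $\mu=\sum_j y_j(k)r_j(k)/n$ are convex combinations of the $r_j(k)$, which gives (i). If $C_i(s+B,t)\ne\V$, an edge enters this set from outside during one of the steps $s,\dots,s+B-1$. Because of the loops, $C_i(s,t)$ contains both the set and the tail of that edge. Induction gives (ii).
\end{proof}

Let $w_i(s,t)$ be row $i$ of $P(t-1)\cdots P(s)$, normalized to have sum $1$. Its support is $C_i(s,t)$. If \eqref{eq:ratio} is started afresh at $s$ with numerators $a$, then the ratio of node $i$ at $t$ is $\langle w_i(s,t),a\rangle$. Fix $\eps,\delta\in(0,1)$ and put
\[
K=\lceil 16N^2B/\eps\rceil .
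\]

\begin{definition}[Mixing time]
$H$ is the least integer $H\ge B$ such that $\|w_i(s,t)-\one/n\|_1\le K^{-10}$ for all $i$ whenever $t-s\ge H$. If there is no such integer, $H=\infty$.
\end{definition}

The nodes know nothing about $H$. Since $K^{-10}<1/n$, we have $C_i(s,s+H)=\V$. If every $P(k)$ is doubly stochastic and $\|P(k)-\one\one^T/n\|_2\le\theta<1$, then $\|w_i(s,t)-\one/n\|_1\le\sqrt n\,\theta^{t-s}$, and so
\begin{equation}\label{eq:gap}
H\le\max\Big\{B,\ \Big\lceil\frac{11\ln K}{1-\theta}\Big\rceil\Big\}.
\end{equation}

\section{Distributed Finite-Time Termination}\label{sec:term}

We first construct a test by which a node can verify that it has heard from everyone during an epoch. We then use it to choose the epoch length and to agree on a stopping instant.

\subsection{A Test for Complete Flooding}

Consider an epoch from instant $s$ to instant $t\ge s+B$. Each node $j$ draws a \emph{probe} $\xi_j$ uniformly from $\{1,\dots,K\}$ and broadcasts it during the first $B$ steps. Let $A_{ij}$ be the number of these steps that contain the edge $j\to i$, and let $d_j=\sum_iA_{ij}$. Node $i$ computes
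\[
a_i=d_i\xi_i,\qquad b_i=\sum_jA_{ij}\xi_j
\]
from its out-degrees and the numbers it receives. We have $1\le d_i\le K$, $1\le a_i,b_i\le K^2$ and $\sum_ia_i=\sum_ib_i$.

From instant $s+B$, the nodes run an auxiliary copy of \eqref{eq:ratio} with numerators $a$ and $b$ and a common denominator. At instant $t$, node $i$ holds
\[
\alpha=\langle w,a\rangle,\qquad \beta=\langle w,b\rangle,\qquad\text{where } w=w_i(s+B,t).
\]
We allow each of these two values to be computed with an error of at most $K^{-8}$. The node \emph{passes} if some fraction with denominator at most $N$ lies within $K^{-7}$ of both computed values.

\begin{lemma}\label{lem:test}
\emph{(i)} If $t-s\ge B+H$, every node passes.
\emph{(ii)} If $C_i(s+B,t)\ne\V$, node $i$ passes with probability at most $1/K$.
\end{lemma}

\begin{proof}
(i) Both $\alpha$ and $\beta$ are within $K^{-10}K^2=K^{-8}$ of the fraction $\sum_ja_j/n$. The computed values are within $2K^{-8}\le K^{-7}$ of it.

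(ii) The vector $w$ does not depend on the probes, and it has a zero entry. If the node passes, the exact values $\alpha$ and $\beta$ are within $2K^{-7}$ of a common fraction with denominator at most $N$. We find a node $j$ such that, once all other probes are fixed, at most one value of $\xi_j$ lets $i$ pass.

\emph{Case 1: some $j$ has $K^{-6}\le w_j\le K^{-4}$.} The coefficient of $\xi_j$ in $\alpha$ is $d_jw_j\in[K^{-6},K^{-3}]$. Suppose two values of $\xi_j$ pass, with fractions $f$ and $f'$. Then
\[
0<K^{-6}-4K^{-7}\le|f-f'|\le(K-1)K^{-3}+4K^{-7}<N^{-2}.
\]
This is impossible, since distinct fractions with denominators at most $N$ differ by at least $N^{-2}$.

\emph{Case 2: there is no such $j$.} The set $Z=\{j:w_j<K^{-6}\}$ is nonempty. It is not all of $\V$, because some entry of $w$ is at least $1/n$. The union of the first $B$ graphs of the epoch is strongly connected, so $A_{lj}\ge1$ for some $j\in Z$ and $l\notin Z$. Here $w_l>K^{-4}$. The coefficient of $\xi_j$ in $\beta-\alpha$ is therefore
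\[
\sum_{v}A_{vj}w_v-d_jw_j>K^{-4}-K^{-5}>8K^{-7}.
\]
Passing requires $|\beta-\alpha|\le4K^{-7}$, which holds for at most one value of $\xi_j$.
\end{proof}

Comparing $\alpha$ with $\beta$ detects an edge along which $w$ jumps from negligible to substantial. In a digraph, however, $w$ can decay geometrically along a long path without any such jump. It then takes an intermediate value, and the comparison with fractions detects that.

\subsection{Maximum-Minimum Protocol with Certified Epochs}

Let $J=\lceil\log N\rceil$ and $h_\ell=2^\ell B$.

\begin{definition}[Schedule]
A schedule is a pair $(\ell,s)$, consisting of a scale $\ell\in\{1,\dots,J+1\}$ and a starting instant $s$. For $\ell\le J$, its epochs run from $s+qh_\ell$ to $s+(q+1)h_\ell$, for $q=0,1,\dots$. A schedule of scale $J+1$ has no epochs. Of two schedules, the one with the larger scale has the higher rank. At equal scales, the one with the earlier start has the higher rank.
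\end{definition}

The test may succeed at some nodes and fail at others. A node therefore commits to stopping only after a random number of further successes. To choose this number, put $\lambda=\delta/2$ and $\pi_\ell=1/(\ell(\ell+1))$, and define the distribution function
\[
F_\ell(r)=\min\{1,\ \pi_\ell((1+\lambda)^r-1)\},\qquad r=0,1,2,\dots
\]
Let $L_\ell$ be the least $r$ with $F_\ell(r)=1$. The distribution is supported on $\{1,\dots,L_\ell\}$. The sequence $L_\ell$ is nondecreasing, and
\begin{equation}\label{eq:F}
L_\ell=O(\delta^{-1}\log(\ell+1)),\qquad F_\ell(r+1)-F_\ell(r)\le\lambda\,(F_\ell(r)+\pi_\ell).
\end{equation}

The protocol is Algorithm~\ref{alg:cert}. A node \emph{declares} by irrevocably outputting its current ratio $r_i(k)$, and only its first declaration counts. It keeps communicating until it \emph{stops}. The iteration \eqref{eq:ratio} runs alongside without modification.

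\begin{algorithm}[t]
\caption{Certified epochs (at each node $i$)}\label{alg:cert}
\begin{minipage}{0.94\linewidth}
\textbf{Initialize.} Hold the schedule $(1,0)$. Draw a label $\omega_i$ uniformly from $\{1,\dots,K^2\}$. Draw independent thresholds $R_{i,\ell}\sim F_\ell$ for $\ell\le J$.

\smallskip
\textbf{Messages} carry the schedule, a mark saying whether the sender is \emph{clean}, the variables of the test, and three flooded fields $z^+$, $z^-$ and $(\omega,R)$.

\smallskip
\textbf{At each instant $k$}, with $(\ell,s)$ denoting the schedule currently held:
\begin{enumerate}
\item If $k\ge1$, process the messages of step $k-1$, including the node's own. Remain clean only if all of them are marked clean and carry $(\ell,s)$. If clean, update the test, and take the maximum of $z^+$, the minimum of $z^-$ and the lexicographic maximum of $(\omega,R)$. In any case, adopt the schedule of highest rank received.
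\item If an epoch of $(\ell,s)$ ends at $k$, \emph{succeed} in it if clean and the test passes. If an epoch ends without success, replace the schedule by $(\ell+1,k+h_{\ell+1})$ and cease to be clean.
\item On the first success under $(\ell,s)$ with $z^+-z^-<\rho$, declare, and store $R$ and the start $\sigma$ of that epoch. On a success under the same schedule in the epoch that starts at $\sigma+Rh_\ell$, set an \emph{alarm} for the instant $\sigma+(L_\ell+1)h_\ell$. Alarms survive changes of schedule.
\item If an epoch of $(\ell,s)$ starts at $k$, \emph{enter} it. That is, become clean, draw a fresh probe, and set $z^+=z^-=r_i(k)$ and $(\omega,R)=(\omega_i,R_{i,\ell})$.
\item If the earliest alarm equals $k$, stop.
\end{enumerate}
\end{minipage}
\end{algorithm}

We analyze the \emph{free execution}, in which nobody ever stops. It agrees with the real execution up to and including the first instant at which a node stops. In the free execution, schedules and successes depend on the probes but not on the labels or thresholds. The rank of the schedule held by a node never decreases.

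Call an epoch from $s$ to $t$ \emph{incomplete for $i$} if $C_i(s+B,t)\ne\V$. Let $\Omega_0$ be the event that the labels are distinct and that no node succeeds in an epoch that is incomplete for it.

\begin{lemma}\label{lem:good}
$\Pr(\Omega_0)\ge1-(nJ+1)/K$.
\end{lemma}

\begin{proof}
Two labels coincide with probability at most $n^2/K^2\le1/K$. Draw in advance an independent probe vector $\xi^W$ for every epoch $W$ of every possible schedule. If $i$ is clean at the end of $W$, then every message on a time-path to $i$ within $W$ came from a clean node with the same schedule. So $i$ has computed the values it would have computed had all nodes entered $W$.

Fix a node $i$ and a scale $\ell$. For an epoch $W$ of scale $\ell$, let $D_W$ be the event that $W$ is the first epoch of this scale that is incomplete for $i$ and at whose end $i$ is clean. These events are disjoint. The event $D_W$ is determined by the tests of epochs that end strictly before $W$ does, so it is independent of $\xi^W$. By Lemma~\ref{lem:test}(ii), the probability that $i$ passes in its first such epoch is at most $\sum_W\Pr(D_W)/K\le1/K$. If it does not pass, it leaves scale $\ell$ for good. A union bound over $i$ and $\ell$ completes the proof.
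\end{proof}

On $\Omega_0$, let $R_\ell$ be the threshold for scale $\ell$ drawn by the node with the largest label.

\begin{lemma}\label{lem:struct}
The following hold on $\Omega_0$.
\begin{enumerate}
\item[\emph{(i)}] Suppose a node succeeds in an epoch of scale $\ell$ that starts at $k$. Then it holds $z^+=M(k)$, $z^-=m(k)$ and $R=R_\ell$. Moreover, all nodes entered this epoch, and all nodes succeeded in every earlier epoch of the same schedule.
\item[\emph{(ii)}] For each scale, at most one schedule has a success. If two epochs of different scales each have a success, the one of smaller scale starts earlier.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every node has a time-path from instant $k$ to the successful node at the end of the epoch. All nodes on these paths were clean and held the same schedule. Hence all nodes entered the epoch, and the flooded fields are the global extremes. Suppose this is not the first epoch of its schedule. A node that entered it held the schedule in line~2 at instant $k$ and did not replace it, so it succeeded in the preceding epoch. Now use induction.

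(ii) By (i), if the schedule $(\ell,s)$ has a success, all nodes hold it at instant $s$. If $(\ell,s')$ with $s'>s$ also had a success, every node would have moved to a lower rank between $s$ and $s'$. The second claim follows in the same way, since all nodes hold a schedule at the start of each of its epochs that has a success.
\end{proof}

The \emph{base epoch} of a schedule is its first epoch that starts at or after $T_\rho$. The epoch $r$ places later has \emph{offset} $r$. By Lemmas~\ref{lem:basic} and~\ref{lem:struct}, on $\Omega_0$ a node stores $\sigma$ and declares when it succeeds in a base epoch, and at no other time. It sets an alarm of scale $\ell$ exactly when it succeeds at offset $R_\ell$. Since $R_\ell\ge1$, all nodes have declared by then.

\begin{lemma}\label{lem:simul}
Condition on probes and labels for which $\Omega_0$ holds. With probability at least $1-\delta$, either no node ever sets an alarm or all nodes have the same earliest alarm.
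\end{lemma}

\begin{proof}
The conditioning fixes all successes, while the $R_\ell$ remain independent with distributions $F_\ell$. For the one schedule of scale $\ell$ that has a success, let $e_\ell$ be the largest $r\le L_\ell$ such that all nodes succeed at offsets $1,\dots,r$. Put $e_\ell=0$ if there is no such schedule or no such $r\ge1$.

If $R_\ell\le e_\ell$, all nodes set the same alarm of scale $\ell$. If $R_\ell\ge e_\ell+2$, no node sets one, by Lemma~\ref{lem:struct}(i). The alarm instants increase with $\ell$, by Lemma~\ref{lem:struct}(ii) and the monotonicity of $L_\ell$. So the conclusion can fail only if, for some $\ell$, we have $R_\ell=e_\ell+1$ and $R_l>e_l$ for all $l<\ell$. With $q_\ell=F_\ell(e_\ell)$, inequality \eqref{eq:F} bounds the probability of this by
\[
\sum_\ell\lambda(q_\ell+\pi_\ell)\prod_{l<\ell}(1-q_l)
\le\lambda\sum_\ell q_\ell\prod_{l<\ell}(1-q_l)+\lambda\sum_\ell\pi_\ell\le2\lambda=\delta.\qedhere
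\]
\end{proof}

\begin{lemma}\label{lem:delay}
Suppose $T_\rho<\infty$ and $H\le(N-1)B$. Let $\ell^*$ be the least scale with $h_{\ell^*}\ge B+H$. On $\Omega_0$, every node declares by $T_\rho+24H$ and sets an alarm for an instant no later than $T_\rho+8(L_{\ell^*}+3)H$.
\end{lemma}

\begin{proof}
We have $\ell^*\le J$ and $h_{\ell^*}\le4H$. Let $t_\ell\le\infty$ be the first instant at which some node holds a schedule of scale $\ell$. Scales appear in increasing order, and $t_1=0$. If $t_\ell<\infty$, the schedule of highest rank at this scale is $S_\ell=(\ell,s_\ell)$, where $s_1=0$ and $s_\ell=t_\ell+h_\ell$ for $\ell\ge2$. A node that holds $S_\ell$ at instant $t_\ell$ keeps it until $t_{\ell+1}$. It therefore succeeds in every epoch of $S_\ell$ that ends before $t_{\ell+1}$.

We claim that $t_{\ell^*+1}=\infty$. We may assume $t_{\ell^*}<\infty$. No epoch of scale $\ell^*$ ends before $s_{\ell^*}+h_{\ell^*}$, so until then no schedule outranks $S_{\ell^*}$. Flooding takes at most $H\le h_{\ell^*}$ steps, so all nodes hold $S_{\ell^*}$ at instant $s_{\ell^*}$. (For $\ell^*=1$ they hold it from the start.) They all enter its first epoch, remain clean, and succeed by Lemma~\ref{lem:test}(i). By induction the same happens in every later epoch, which proves the claim.

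Take either $c_\ell=0$ for all $\ell$ or $c_\ell=L_\ell$ for all $\ell$, and put $u_\ell=\max\{t_\ell,T_\rho\}$. Let $\ell$ be the least scale with
\[
t_{\ell+1}>u_\ell+(c_\ell+3)h_\ell .
\]
By the claim, $\ell\le\ell^*$. For $l<\ell$ we have $u_{l+1}\le u_l+(c_l+3)h_l$. Hence
\[
u_\ell+(c_\ell+3)h_\ell\le T_\rho+\sum_{l\le\ell^*}(c_l+3)h_l\le T_\rho+8(c_{\ell^*}+3)H.
\]
The base epoch of $S_\ell$ starts no later than $u_\ell+h_\ell$. The epoch at offset $c_\ell+1$ thus ends by $u_\ell+(c_\ell+3)h_\ell<t_{\ell+1}$, so some node succeeds in it. By Lemma~\ref{lem:struct}(i), all nodes succeed at offsets $0,\dots,c_\ell$. The first choice of $c$ gives the bound on declarations. The second gives the bound on alarms, because $R_\ell\le L_\ell$.
\end{proof}

\subsection{The Termination Algorithm}

When mixing is slow, it is better to rely on the size of the network. The full algorithm runs three rules side by side, each with its own registers.

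\begin{description}
\item[Rule 1.] Flood the largest and smallest ratio in consecutive epochs of $(N-1)B$ steps. Declare and stop at the end of an epoch in which they differ by less than $\rho$. For $B=1$ this is the rule of \cite{SKPS}.
\item[Rule 2.] Let $\nu=\lceil8\ln K\rceil$. For $g=1,2,4,\dots$, run $\nu$ trials of $gB$ steps each. In each trial, every node raises a flag independently with probability $\min\{1,2/g\}$, and the flags are flooded. A node \emph{accepts} $g$ if it sees a flag in fewer than $\nu/2$ trials. From then on it follows Rule~1 with epochs of $gB$ steps.
\item[Rule 3.] Run Algorithm~\ref{alg:cert}.
\end{description}

A node declares, and stops, as soon as any rule tells it to. As a timeout, it also stops $2NB$ steps after declaring.

\begin{lemma}\label{lem:size}
In the free execution, with probability at least $1-n^2/K$, all nodes accept the same $g$, with $n\le g<16n$, at the same instant, which is at most $32n\nu B$.
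\end{lemma}

\begin{proof}
Suppose nobody has accepted before the trials for $g$. If $g<n$, then by Lemma~\ref{lem:basic}(ii) a given node sees a flag in each trial with probability at least $1-e^{-2}>3/4$. The trials are independent. By Hoeffding's inequality, the node accepts with probability at most $e^{-\nu/8}\le1/K$. There are at most $n(n-1)$ such pairs of a node and a value $g$.

If $g\ge n$, all nodes see the same flags and decide alike. Let $g^*$ be the power of two in $[8n,16n)$. A trial for $g^*$ contains a flag with probability at most $1/4$, so $g^*$ is rejected with probability at most $1/K$. The trials up to $g^*$ take fewer than $2g^*\nu B$ steps.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:conn}--\ref{as:obl} hold, let $\eps,\delta\in(0,1)$, and suppose $T_\rho<\infty$.
\begin{enumerate}
\item[\emph{(a)}] With probability at least $1-\eps$, every node declares a value within $\rho$ of $\mu$ by the instant
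\[
T_\rho+O\big(\min\{NB,\ nB\log K,\ H\}\big),
\]
every node stops, and no node stops before all have declared.
\item[\emph{(b)}] With probability at least $1-\eps-\delta$, in addition, all nodes stop at the same instant $T$. This instant is no later than under Rule~1 alone, and
\[
T-T_\rho=O\Big(\min\Big\{NB,\ nB\log K,\ \frac{H}{\delta}\log\log\frac{4H}{B}\Big\}\Big).
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Consider the free execution of the three rules. The event $\Omega_0$ and the event of Lemma~\ref{lem:size} both hold with probability at least $1-(nJ+1+n^2)/K\ge1-\eps$. Assume that they do.

By Lemma~\ref{lem:basic}, Rule~1 first fires at all nodes at the same instant, which lies between $T_\rho$ and $T_\rho+2(N-1)B$. In the same way, Rule~2 first fires at all nodes at one instant between $T_\rho$ and $T_\rho+32n(\nu+1)B$. Rule~3 makes no declaration before $T_\rho$, and it sets an alarm only after all nodes have declared. A timeout cannot occur before $T_\rho+2NB$, by which time Rule~1 has fired.

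So every node has declared when the first node stops, and the real execution has the same declarations as the free one. They occur at or after $T_\rho$ and are accurate by Lemma~\ref{lem:basic}(i). The timeout ensures that all nodes stop. If $H\le(N-1)B$, Lemma~\ref{lem:delay} supplies the term $H$ in (a). Otherwise $NB\le2H$, and the terms involving $H$ in (a) and (b) are redundant. This proves (a).

By Lemma~\ref{lem:simul}, outside a further event of probability at most $\delta$, Rule~3 has either no alarm or the same earliest alarm at all nodes. The earliest of the three stopping instants is then common to all nodes. Its bound follows from Lemma~\ref{lem:delay}, from \eqref{eq:F}, and from $\ell^*\le\log(4H/B)$.
\end{proof}

\begin{remark}[Message size]
A message carries the two states of \eqref{eq:ratio}, six copies of ratios, and a constant number of further fields. These further fields are short. The three scalars of the auxiliary iteration are positive, their ratios are at most $K^2$, and an epoch has at most $K$ steps. A relative rounding error of $K^{-12}$ per step therefore keeps $\alpha$ and $\beta$ within $K^{-8}$. If the positive weights are at least $1/N$, as the uniform weights are, floating-point numbers of $O(\log K)$ bits suffice. The remaining fields take $O(\log((k+K)/\delta))$ bits at step $k$.
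\end{remark}

Rules~1 and~2 rely on connectivity at all times. Rule~3 needs it only to form the vectors $a$ and $b$, and these can be reused. In the next statement $N$ also serves as a time horizon. Because it affects the delay only through the accuracy $K^{-10}$, it can be chosen generously.

\begin{corollary}\label{cor:once}
Let Assumptions~\ref{as:weights} and~\ref{as:obl} hold, let $N\ge n$, and assume only that the union of $\G(0),\dots,\G(B-1)$ is strongly connected. Run Algorithm~\ref{alg:cert} alone with $K=\lceil16N^3B/\eps\rceil$. In every epoch reuse the values $a_i,b_i$ of the first epoch, and let no test pass after instant $N$. Define $H$ using only instants up to $N$.

With probability at least $1-\eps$, every declared value is within $\rho$ of $\mu$. If $T^*=T_\rho+8(L_{\ell^*}+3)H\le N$, then with probability at least $1-\eps-\delta$ all nodes declare accurate values and stop at the same instant, no later than $T^*$.
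\end{corollary}

\begin{proof}
Lemma~\ref{lem:test} uses connectivity only for the matrix $A$, which is now that of the first $B$ steps. There are at most $nJN$ triples consisting of a node, a scale and an end instant up to $N$. A union bound over these triples replaces Lemma~\ref{lem:good} and gives $\Pr(\Omega_0)\ge1-\eps$. Lemmas~\ref{lem:struct} and~\ref{lem:simul} do not otherwise use connectivity. In the proof of Lemma~\ref{lem:delay}, the claim becomes $t_{\ell^*+1}>N$, which suffices because $T^*\le N$. As before, all nodes have declared when the first alarm is set, so the real and free executions have the same declarations.
\end{proof}

\section{Lower Bounds on the Detection Delay}\label{sec:lower}

In this section a \emph{protocol} is any algorithm in which each node, in each step, learns its out-degree and then broadcasts one message. The nodes may have identifiers, know $n$, share random bits and send messages of any length. A protocol is \emph{$\delta$-reliable} if, for every sequence of strongly connected digraphs on $\V$ and every input, with probability at least $1-\delta$ all nodes stop at one instant with outputs within $\rho$ of $\mu$. It may be tailored to be fast on a particular sequence, but it must be reliable on all of them. With uniform weights, the algorithm of Theorem~\ref{thm:main} is $(\eps+\delta)$-reliable.

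The \emph{view} of a node is its entire local history. The first lemma is a chain argument in the manner of \cite{VL}.

\begin{lemma}\label{lem:chain}
Fix an instant $t$, two nodes $u,v$, and sequences $X(p,q)$ of strongly connected digraphs for $0\le p,q\le Q$. Suppose that for all inputs and coins, and for $1\le p\le Q$, the following hold up to instant $t$:
\begin{enumerate}
\item[\emph{(i)}] $u$ has the same view in $X(p,p)$ and $X(p,p-1)$;
\item[\emph{(ii)}] $v$ has the same view in $X(p,p-1)$ and $X(p-1,p-1)$;
\item[\emph{(iii)}] in $X(0,0)$, the view of $u$ does not depend on the input of $v$.
\end{enumerate}
Then, for any $\delta$-reliable protocol and any input, the probability in $X(Q,Q)$ that $u$ stops by $t$ with an output within $\rho$ of $\mu$ is at most $(2Q+1)\delta$.
\end{lemma}

\begin{proof}
Let $f_u(X)$ be this probability in the sequence $X$, and define $f_v(X)$ likewise. Reliability gives $|f_u(X)-f_v(X)|\le\delta$. Hence
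\begin{align*}
f_u(X(p,p))=f_u(X(p,p-1))&\le f_v(X(p,p-1))+\delta\\
&=f_v(X(p-1,p-1))+\delta\le f_u(X(p-1,p-1))+2\delta .
\end{align*}
In $X(0,0)$, raise the input of $v$ by $3n\rho$. The view of $u$ is unchanged, but an output within $\rho$ of the old average is now wrong. So $f_u(X(0,0))\le\delta$.
\end{proof}

Call a list $U=(u_0,\dots,u_t)$ of distinct nodes \emph{shielded} in a graph if the in-neighborhood of $u_i$ is $\{u_i,u_{i+1}\}$ for every $i<t$. Suppose $U$ is shielded in steps $s,\dots,t-1$. Then the view of $u_0$ at instant $t$ is determined by the views of $U$ at instant $s$, the out-degrees and the coins, because information from outside $U$ needs more than $t$ steps to arrive.

The nodes know their out-degrees, so we cannot shield a list by deleting edges. The next lemma does it by moving edges. Write $\Gamma(x)$ for the set consisting of $x$ and all its in- and out-neighbors.

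\begin{lemma}\label{lem:surgery}
Let $\G$ be strongly connected, let $t\ge1$, and let $\Gamma(u_0),\dots,\Gamma(u_t)$ be pairwise disjoint. There is a strongly connected digraph with the same loops and out-degrees in which $U=(u_0,\dots,u_t)$ is shielded. Every added or removed edge has its tail in $\bigcup_i\Gamma(u_i)$ and its head among the out-neighbors of $U$ in $\G$, which include $U$ itself.
\end{lemma}

\begin{proof}
Put $r=u_t$. For $x\in U\setminus\{r\}$, let $o_x$ be the successor of $x$ on a shortest path to $r$. Let $o_r$ be any out-neighbor of $r$ other than $r$. By disjointness, these nodes lie outside $U$. Make the following changes.
\begin{itemize}
\item Replace $u_i\to o_{u_i}$ by $u_i\to u_{i-1}$ for $1\le i\le t$, and replace $u_0\to o_{u_0}$ by $u_0\to o_r$.
\item For $x\in U\setminus\{r\}$, replace each edge $y\to x$ with $y\ne x$ by $y\to o_x$ if that edge is absent from $\G$, and by $y\to r$ otherwise.
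\end{itemize}
Disjointness ensures that no parallel edges arise. The out-degrees are preserved, $U$ is shielded, and the changed edges are located as claimed. Every former in-neighbor $y\ne x$ of a node $x\in U\setminus\{r\}$ now has an edge to $o_x$, possibly a loop. It remains to check strong connectivity. Distances below refer to $\G$.

We show that each $y\notin U$ reaches $r$, by induction on its distance to $r$. The first edge of a shortest path from $y$ survives unless its head is some $x\in U\setminus\{r\}$. In that case $y$ has an edge to $o_x$, which is closer to $r$ and lies outside $U$. The nodes of $U$ reach $o_r$ along the new path, and hence they reach $r$.

Conversely, $r$ reaches all of $U$ and $o_r$. For any other node $y$, use induction on its distance from $r$. The last edge of a shortest path to $y$ survives unless it is $x\to o_x$ for some $x\in U\setminus\{r\}$. In that case the predecessor of $x$ on the path is closer to $r$ and has an edge to $o_x=y$.
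\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le1/12$. Fix a $\delta$-reliable protocol on $n$ nodes and any input. On a given sequence of graphs, let $t$ be an instant by which, with probability at least $1/2$, all nodes have stopped with outputs within $\rho$ of $\mu$.
\begin{enumerate}
\item[\emph{(a)}] For every even $n\ge16$ and every integer $h\ge1$, there is a sequence of strongly connected digraphs, with $H\le2h$ for uniform weights and $B=1$, on which
\[
t\ge\min\{n/8-1,\ h/(8\delta)\}.
\]
\item[\emph{(b)}] On every sequence of strongly connected digraphs whose in- and out-degrees are at most $\Delta\le n^{1/4}$,
\[
t\ge\min\{n^{1/4}/3-1,\ h/(8\delta)\},\qquad h=\Big\lfloor\frac{\log n}{2\log\Delta}\Big\rfloor .
\]
\end{enumerate}
For $\delta=0$ the second term is read as $\infty$. For constant inputs $T_\rho=0$, so these are bounds on the detection delay.
\end{theorem}

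\begin{proof}
Lemma~\ref{lem:chain} with $Q=0$ excludes $t=0$. In each part, assume that $t$ is smaller than the first term, and let $Q=\lceil t/h\rceil$. We construct sequences $X(p,q)$ that satisfy Lemma~\ref{lem:chain}, all with the same out-degrees, such that $X(Q,Q)$ is the sequence in question. This gives $1/2\le(2Q+1)\delta$. Hence $\delta>0$ and $t>h\,(1/(4\delta)-3/2)\ge h/(8\delta)$.

(a) Let $\V=\mathbb Z_n$. In step $k$, node $j$ sends to $j+o$ for each $o$ in the set
\[
\begin{cases}
\{0,1,\dots,n/2-1\}&\text{if }k\equiv0\pmod{2h},\\
\{0,1,n/2,n/2+1\}&\text{if }k\equiv h\pmod{2h},\\
\{0,1\}&\text{otherwise.}
\end{cases}
\]
The uniform weight matrices are circulant, so they commute. The product of the first two kinds is $\one\one^T/n$. Thus $H\le2h$.

Let $u_i=-i$ and $v_i=n/2-i$ for $0\le i\le t$. These form disjoint lists $U$ and $U'$ with at most $n/4$ nodes in total. To obtain $X(p,q)$, modify each step $k=lh<t$ as follows. If $l\ge p$, redirect every edge into $U$ with $o\notin\{0,1\}$. If $l\ge q$, do the same for $U'$. A redirected edge keeps its tail and receives a new head outside $U\cup U'$ that is not already an out-neighbor of the tail. There are enough such heads, because every node has at least $n/2-n/4\ge|U\cup U'|$ non-out-neighbors outside $U\cup U'$. We make the choice depend only on the step and on which lists are affected. The cycle $j\to j+1$ is untouched, so every graph is strongly connected.

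Take $u=u_0$ and $v=v_0$. The sequences $X(p,p)$ and $X(p,p-1)$ agree before step $(p-1)h$. In that step the nodes of $U$ have the same in-neighbors in both and receive the same messages. In all later steps before $t$, the list $U$ is shielded in both. This gives (i). The sequences $X(p,p-1)$ and $X(p-1,p-1)$ also agree before step $(p-1)h$, and from that step on $U'$ is shielded in both. This gives (ii). In $X(0,0)$ the list $U$ is shielded from the start and $v\notin U$, which gives (iii).

(b) Put $k_p=\min\{ph,t\}$. We choose lists $U=(u_0,\dots,u_t)$ and $U'=(v_0,\dots,v_t)$ with two properties:
\begin{itemize}
\item in every step $k<t$, the sets $\Gamma(x)$ for $x\in U\cup U'$ are pairwise disjoint;
\item $U'$ avoids the cones $C_{u_i}(k_{p-1},k_p)$ for all $i$ and all $1\le p\le Q$.
\end{itemize}
Choose the nodes one at a time, starting with $U$. Each chosen node excludes at most $4t\Delta^2\le4t\sqrt n$ nodes through the first property. The second property excludes at most $Q(t+1)\Delta^h\le t(t+1)\sqrt n$ nodes. In total at most $9t(t+1)\sqrt n<n$ nodes are excluded, so a choice is always available.

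To obtain $X(p,q)$, modify each step $k<t$ as follows. If $k\ge k_p$, apply Lemma~\ref{lem:surgery} to $U$. Then, if $k\ge k_q$, apply it to $U'$. By the first property, neither modification touches an edge at a node of the other list.

Take $u=u_0$ and $v=v_0$. Conditions (ii) and (iii) hold as in (a), with $k_{p-1}$ in place of $(p-1)h$. For (i), the sequences $X(p,p)$ and $X(p,p-1)$ agree before step $k_{p-1}$. In a step $k$ with $k_{p-1}\le k<k_p$, the first sequence is unmodified, and the second changes in-neighborhoods only at out-neighbors of $U'$. None of these lies in a cone $C_{u_i}(k+1,k_p)$ of the original sequence, since otherwise $U'$ would meet $C_{u_i}(k_{p-1},k_p)$. So the views of $U$ at instant $k_p$ are the same in both sequences. From then on $U$ is shielded in both, which gives (i).
\end{proof}

For $B=1$, part (a) matches Theorem~\ref{thm:main}(b) up to a factor $\log(N/\eps)$ in the term $n$ and a factor $\log\log4H$ in the term $H/\delta$. With $\delta=0$ it shows that the linear delay of \cite{SKPS} cannot be avoided without error, even when $H\le2$. On expanders the upper and lower bounds agree up to a constant.

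\begin{corollary}\label{cor:expander}
Fix $\Delta$, $\theta<1$ and $c\ge1$, and let $n$ be large. Consider any sequence of digraphs with all in- and out-degrees equal to $\Delta$ whose uniform weights satisfy $\|P(k)-\one\one^T/n\|_2\le\theta$. Suppose that $n\le N\le n^c$, that $M(0)-m(0)\le n^c\rho$, and that $n^{-1/5}\le\delta\le1/12$. Then the least time in which a $\delta$-reliable protocol can stop accurately with probability at least $1/2$ is
\[
\Theta(\delta^{-1}\log n).
\]
It is attained by the algorithm of Theorem~\ref{thm:main}, which does not know $n$, $\theta$ or the sequence.
\end{corollary}

\begin{proof}
The weight matrices are doubly stochastic and $\theta<1$, so each graph is strongly connected. The lower bound is Theorem~\ref{thm:lower}(b), since $\delta^{-1}\log n=o(n^{1/4})$.

For the upper bound, run the algorithm with both error parameters equal to $\delta/2$ and with $B=\lceil\log N\rceil$. This $B$ is valid for every strongly connected sequence, so the protocol is $\delta$-reliable. Here $K$ is polynomial in $n$, so \eqref{eq:gap} gives $H=O(\log n)$ and $H/B=O(1)$. Also $M(k)-m(k)\le\sqrt n\,\theta^k(M(0)-m(0))$, so $T_\rho=O(\log n)$. Theorem~\ref{thm:main}(b) now gives the bound.
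\end{proof}

\section{Conclusions}\label{sec:conc}

For strongly connected topologies that switch independently of the coin flips, the worst-case delay of simultaneous termination with failure probability $\delta\le1/12$ is of order $\min\{n,H/\delta\}$, up to logarithmic factors. The upper bound is attained by adding a constant number of fields to the messages of ratio consensus. The nodes need no knowledge of $H$, and a loose size bound $N$ costs only through $\log N$ and through the accuracy in the definition of $H$.

The guarantees are probabilistic, which Theorem~\ref{thm:lower} shows to be necessary. We have not determined whether the logarithmic factors between the two general bounds can be removed. Our analysis also does not cover a topology that reacts to the random probes.

\begin{thebibliography}{99}\small

\bibitem{SKPS} G.~Saraswat, V.~Khatana, S.~Patel and M.~V. Salapaka, ``Distributed finite-time termination for consensus algorithm in switching topologies,'' arXiv:1909.00059, 2019.

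\bibitem{KDG} D.~Kempe, A.~Dobra and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{FOCS}, 2003.

\bibitem{DH} A.~D. Dom\'inguez-Garc\'ia and C.~N. Hadjicostis, ``Coordination and control of distributed energy resources for provision of ancillary services,'' in \emph{IEEE SmartGridComm}, 2010.

\bibitem{NO} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Automatic Control}, vol.~60, 2015.

\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{American Control Conference}, 2007.

\bibitem{YS} V.~Yadav and M.~V. Salapaka, ``Distributed protocol for determining when averaging consensus is reached,'' in \emph{Allerton Conference}, 2007.

\bibitem{CDH} S.~T. Cady, A.~D. Dom\'inguez-Garc\'ia and C.~N. Hadjicostis, ``Finite-time approximate consensus and its application to distributed frequency regulation in islanded ac microgrids,'' in \emph{HICSS}, 2015.

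\bibitem{KLO} F.~Kuhn, N.~Lynch and R.~Oshman, ``Distributed computation in dynamic networks,'' in \emph{STOC}, 2010.

\bibitem{DLV} G.~A. Di~Luna and G.~Viglietta, ``Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability,'' arXiv:2611.01761, 2026.

\bibitem{KM} D.~R. Kowalski and M.~A. Mosteiro, ``Efficient distributed computations in anonymous dynamic congested systems with opportunistic connectivity,'' arXiv:2202.07167, 2022.

\bibitem{Ber} P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, T.~G\"otte, L.~R. Hintze et al., ``Counting in dynamic networks via load balancing,'' arXiv:2612.31622, 2026.

\bibitem{CBLM} B.~Charron-Bost and P.~Lambein-Monette, ``Randomization and quantization for average consensus,'' arXiv:1804.10919, 2018.

\bibitem{KMO} F.~Kuhn, Y.~Moses and R.~Oshman, ``Coordinated consensus in dynamic networks,'' in \emph{PODC}, 2011.

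\bibitem{YZJ} H.~Yu, Y.~Zhao and I.~Jahja, ``The cost of unknown diameter in dynamic networks,'' \emph{J. ACM}, vol.~65, 2018.

\bibitem{JYZ} I.~Jahja, H.~Yu and Y.~Zhao, ``Some lower bounds in dynamic networks with oblivious adversaries,'' in \emph{DISC}, 2017.

\bibitem{JY} I.~Jahja and H.~Yu, ``Sublinear algorithms in $T$-interval dynamic networks,'' in \emph{SPAA}, 2020.

\bibitem{VL} G.~Varghese and N.~A. Lynch, ``A tradeoff between safety and liveness for randomized coordinated attack,'' \emph{Information and Computation}, vol.~128, 1996.

\bibitem{DVGM} D.~Desfontaines, J.~Voss, B.~Gipson and C.~Mandayam, ``Differentially private partition selection,'' \emph{Proc. Privacy Enhancing Technologies}, 2022.

\bibitem{DLS} C.~Dwork, N.~Lynch and L.~Stockmeyer, ``Consensus in the presence of partial synchrony,'' \emph{J. ACM}, vol.~35, 1988.

\bibitem{MAS} D.~Mosk-Aoyama and D.~Shah, ``Computing separable functions via gossip,'' in \emph{PODC}, 2006.

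\bibitem{GKC} N.~Gupta, J.~Katz and N.~Chopra, ``Privacy in distributed average consensus,'' in \emph{IFAC World Congress}, 2017.

\end{thebibliography}

\end{document}
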